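\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\lr}{\underline r}
\newcommand{\Dop}{D_{\mathrm{op}}}

\begin{document}
\title{A Sharp Bound on Hidden Ownership in\\ Ethereum's Effective-Balance Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ethereum imposes an activation threshold $\lr$ and a maximum effective balance $\bar r$ on each validator identity. An owner can open many identities, so these rules appear to say nothing about ownership. We show that they bound it in the two-stage game of Zhang and Wang, where owners with convex costs and complete information first choose free identities and then choose stakes under square-root issuance.

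Let $\rho=\bar r/\lr$. Consider markets in which the threshold, and every owner's stake in the one-stage game, are a vanishing fraction of total stake. In this limit, the $k$ largest owners hold a share of at most $k(\rho-1)/(1+k(\rho-1))$ in every correlated equilibrium, whatever their budgets. The bound is attained, and for $k=1$ there are markets in which every equilibrium attains it. The worst-case share of one owner is therefore $0$ under a 32 ETH cap, $1/3$ under a 48 ETH cap, and $63/64$ under the current 2,048 ETH cap. In the same limit we determine exactly which combinations of visible identity count and hidden ownership can occur. We also show that pure equilibria are guaranteed in sufficiently dispersed markets if and only if $\rho=1$.
\end{abstract}

\section{Introduction}

The security of proof-of-stake consensus depends on how much is staked and on who controls it. On Ethereum, an owner of more than one third of the stake can prevent finalization, and an owner of two thirds can finalize alone \citep{buterin2020}. The protocol does not observe owners. It observes validator identities and restricts the balance of each. The Pectra upgrade raised the maximum effective balance from 32 ETH to 2,048 ETH and kept the activation threshold at 32 ETH \citep{eip7251}.

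\citet{zw2026} model these rules as a two-stage game. Owners, called validators, choose how many identities to operate, and then all stakes adjust within the resulting limits. They prove that a mixed equilibrium exists, and they evaluate designs by total stake and by the number of visible identities. As they point out, that number does not identify ownership. Their analysis leaves open how concentrated the equilibria can be, and whether the pure equilibria sought in their simulation must exist.

This paper asks what a rule on identities can guarantee about owners. One might expect no guarantee, since a large owner evades any cap by splitting. But the cap also binds that owner's \emph{rivals}. Once they have chosen their identities, they can expand by a factor of at most $\rho=\bar r/\lr$. An owner that has grown large through commitment earns a thin margin. If its rivals cannot replace its stake, it does better by withdrawing most of it and earning a higher yield on the rest. Its equilibrium stake is therefore limited by the rivals' unused capacity, which we call \emph{headroom}. In the worst case, this turns out to be the only limit.

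\paragraph{Our contribution.}
We keep the timing, information and issuance curve of \citet{zw2026}, and allow arbitrary differentiable convex costs and several classes of identities. We compare the two-stage game with a static game in which identities carry no commitment. Each market has a parameter $\varepsilon$: the largest static stake plus the threshold, as a fraction of static total stake. A small $\varepsilon$ does not require small budgets.

\begin{itemize}
\item We bound ownership by headroom. Theorem~\ref{thm:pure} applies to every market and to every pure equilibrium with shares at most $2/3$. Theorem~\ref{thm:ce} applies to every correlated equilibrium when $\varepsilon\le1/100$.

\item We determine the participation--ownership frontier as $\varepsilon\to0$ (Theorem~\ref{thm:frontier}). Under a single-class rule, with total stake $S$, identity count $\Dop$ and ordered ownership shares $x_{(1)}\ge x_{(2)}\ge\cdots$, it is
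\[
x_{(1)}+(\rho-1)\bigl(x_{(1)}+\dots+x_{(k)}\bigr)\le\frac{\bar r\Dop}{S}-1\le\rho-1 .
\]
All correlated equilibria obey these inequalities in the limit, and every point obeying them is a limit of pure equilibria. In some markets with $\varepsilon\to0$, one owner's share tends to $1-1/\rho$ in \emph{every} equilibrium (Theorem~\ref{thm:all}).

\item We settle pure existence for small $\varepsilon$ (Theorem~\ref{thm:exist}). It holds if $\rho=1$. It fails for every $\rho>1$, even when each budget is an arbitrarily small fraction of total stake.

\item We compute the limiting worst-case share of the $k$ largest owners under every balance rule (Corollary~\ref{cor:design}). It depends only on the largest cap-to-threshold ratio. Several narrow balance classes therefore allow consolidation while keeping this share small.
\end{itemize}

\noindent\textbf{Paper structure.} Section~\ref{sec:model} gives the model and Section~\ref{sec:static} the static benchmark. Section~\ref{sec:dynamic} states the main results, Section~\ref{sec:designs} applies them to specific rules, and Section~\ref{sec:discussion} discusses their scope. The appendices contain the proofs.

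\subsection{Related Work}

The restructuring game is due to \citet{zw2026}. Their examples with two and three validators show that a split raises the splitter's minimum stake and that a cap can change whether this pays. The analysis of stakes for fixed identities uses the share functions of \citet{maheswaran2003} and \citet{cornes2005}.

Equilibrium concentration in one-stage proportional contests is studied by \citet{arnosti2022} and \citet{bahrani2024}, and in a wider family of Sybil-proof contests by \citet{li2026}. We bound the further concentration caused by identity commitments. \citet{kwon2019} show that full decentralization is unattainable without a Sybil cost. Our bounds are relative to a static benchmark, so they do not conflict with that result. \citet{brunjes2020} discourage Sybil pools by rewarding pledged stake, and \citet{mazorra2023} study Sybils that commit to act as independent players. Here rewards are proportional and all identities of an owner are optimized jointly. \citet{muller2026} certifies ownership metrics from a bound on misattributed stake, whereas our bounds come from incentives.

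Commitment to a minimum output can produce endogenous leadership \citep{saloner1987,romano2005,mitraille2013}. Commitment to sets of actions is studied by \citet{bade2009}, \citet{renou2009} and \citet{bizzotto2022}, and \citet{eso2010} obtain a dominant firm with a fringe through the allocation of capacity. The incentive to withhold when rivals lack spare capacity is the pivotal-supplier effect from electricity markets \citep{genc2011}. We use both the leadership and the withholding ideas. The feature specific to effective-balance rules is that one choice fixes both a floor and a ceiling, in a ratio set by the designer. The proof of Theorem~\ref{thm:ce} sums deviations that depend on each player's own action, a technique from smoothness analysis \citep{roughgarden2015,syrgkanis2013}.

\section{Preliminaries and Model}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Balance rules.}
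A \emph{balance rule} is a finite list of identity classes $[\lr_\tau,\bar r_\tau]$ with $0<\lr_\tau\le\bar r_\tau<\infty$. The balance of an identity must lie in the interval of its class. Put
\[
\lr=\min_\tau\lr_\tau,\qquad\rho=\max_\tau\bar r_\tau/\lr_\tau .
\]
A \emph{standard rule} has one class $[\lr,\bar r]$. This is the case studied by \citet{zw2026}.

\paragraph{Markets.}
A \emph{market} consists of a reward coefficient $\alpha>0$ and a nonempty finite set of validators. Validator $i$ has a budget $B_i\ge\lr$ and a convex, continuously differentiable cost $C_i$ with $C_i(0)=0$ and $C_i'>0$. Costs are \emph{quadratic} if $C_i(q)=c_iq+\kappa_iq^2/2$ with $c_i>0$ and $\kappa_i\ge0$. At total stake $z$, the unit reward is $p(z)=\alpha/\sqrt z$. All of this is common knowledge.

\subsection{Model}

In the first stage, validators simultaneously choose their identities. The thresholds of validator $i$'s identities sum to its \emph{floor} $a_i$, which may not exceed $B_i$. Its \emph{ceiling} $b_i$ is the smaller of $B_i$ and the sum of the caps. Thus
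\begin{equation}\label{eq:ratio}
a_i\le b_i\le\rho a_i ,
\end{equation}
and an inactive validator has $a_i=b_i=0$. In the second stage, validators observe these choices and simultaneously choose stakes $Q_i\in[a_i,b_i]$. With $S=\sum_iQ_i$, the payoff is
\[
V_i=Q_i\,p(S)-C_i(Q_i),
\]
and a zero stake earns zero. As in the existence theorem of Zhang and Wang, this formula is used at all feasible profiles. The second stage has a unique equilibrium (Lemma~\ref{lem:reset}), called the \emph{reset}.

\begin{definition}[Restructuring game]
The restructuring game is the finite first-stage game whose payoffs are evaluated at the reset. A \emph{correlated equilibrium} is a distribution over its action profiles under which no validator gains in expectation by replacing its action with a function of that action.
\end{definition}

Pure and mixed Nash equilibria are correlated equilibria, so correlated equilibria always exist.

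\begin{definition}[Ownership and headroom]
Validator $i$ has share $x_i=Q_i/S$ and headroom $b_i-Q_i$. The ordered shares are $x_{(1)}\ge x_{(2)}\ge\cdots$, padded with zeros, and $X_k=x_{(1)}+\dots+x_{(k)}$. If $T$ is the set of the $k$ largest validators, with ties broken by index, put
\[
h_{-i}=\frac1S\sum_{j\ne i}(b_j-Q_j),\qquad h_{(k)}=\frac1S\sum_{j\notin T}(b_j-Q_j).
\]
Under a standard rule with $\Dop$ active identities, the \emph{identity density} is $d=\lr\Dop/S\le1$. All these ratios are set to zero when $S=0$.
\end{definition}

\section{Static Setting}\label{sec:static}

\subsection{Stakes for Fixed Identities}

A validator holding $q$ out of a total $z$ has marginal reward
\[
M(z,q)=p(z)\Bigl(1-\frac q{2z}\Bigr).
\]
For $z>0$, let $\phi_j(z)$ be the unique $q\in[a_j,b_j]$ such that
\begin{equation}\label{eq:kkt}
M(z,q)\ge C_j'(q)\ \text{ if }q>a_j,\qquad M(z,q)\le C_j'(q)\ \text{ if }q<b_j .
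\end{equation}
After a unilateral change of identities by $i$, we write $Q_j'$ for the new stakes, $S'$ for their total, and $R_i'=S'-Q_i'$ for the stake of $i$'s rivals.

\begin{lemma}[The reset]\label{lem:reset}\leavevmode
\begin{enumerate}
\item[(i)] For active $j$, the share $\phi_j(z)/z$ is continuous and strictly decreasing. The second stage has a unique equilibrium. If some validator is active, it is $Q_j=\phi_j(S)$, where $\sum_j\phi_j(S)=S$.
\item[(ii)] If $z<z'$ and $q=\phi_j(z)<\phi_j(z')$, then $q>2z/3$ and $C_j'(q)<\frac23p(z)$.
\item[(iii)] If $i$ switches to identities whose interval contains $y$, its new payoff is at least $y\,p(y+R_i')-C_i(y)$.
\end{enumerate}
\end{lemma}

Part (i) is the uniqueness theorem of \citet{zw2026}, stated for convex costs.

\subsection{A Benchmark without Commitment}

Let $\mathcal F_i$ be the union of the intervals available to validator $i$. We call its elements \emph{feasible}. It contains every multiple of $\lr$ up to $B_i$, so its gaps have length at most $\lr$. Let $\widehat C_i$ equal $C_i$ on $\mathcal F_i$ and be linear across each gap. This function is convex.

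\begin{definition}[Static benchmark]
In the \emph{static game}, validators simultaneously choose $q_i\in[0,\max\mathcal F_i]$ and receive $q_i\,p(\sum_jq_j)-\widehat C_i(q_i)$. Write $(q_i^*)$ for its equilibrium, and put
\[
S^*=\sum_iq_i^*,\qquad x_i^*=\frac{q_i^*}{S^*},\qquad\varepsilon=\max_ix_i^*+\frac{\lr}{S^*}.
\]
For a fixed rule, a sequence of markets is \emph{dispersed} if $\varepsilon\to0$ along it.
\end{definition}

The static equilibrium exists, is unique, and has $S^*>0$ (Appendix~\ref{app:static}). Hence every market has a well-defined $\varepsilon$. The interpolation serves only to remove indivisibilities. Since $\widehat C_i\ge C_i$, an ordinary Cournot equilibrium with feasible stakes is the static equilibrium.

By rescaling stakes and payoffs we may assume $S^*=\alpha=1$. We call such a market \emph{normalized}. Let $q_i^-\le q_i^*\le q_i^+$ be the nearest feasible stakes on either side of $q_i^*$.

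\begin{lemma}[Consequences of the benchmark]\label{lem:bench}
In a normalized market, put $\mu_i=1-q_i^*/2$ and $g_i(q)=C_i(q)-\mu_iq$.
\begin{enumerate}
\item[(i)] We have $q_i^+\le\varepsilon$. On $\mathcal F_i$, the function $g_i$ is nonincreasing up to $q_i^+$ and nondecreasing from $q_i^-$ on. Every feasible $q>q_i^*$ has $C_i'(q)\ge\mu_i$.
\item[(ii)] If $\varepsilon\le1/100$, every reset satisfies $Q_j\le\max\{a_j,\,(1-S)_++\varepsilon\}$ for all $j$.
\item[(iii)] If $\varepsilon\le1/100$, every unilateral deviation satisfies $R_i'\le\max\{S,1/2\}$.
\end{enumerate}
\end{lemma}

By part (ii), when total stake is near the benchmark, a validator can be large only by committing to a large floor.

\section{Dynamic Setting}\label{sec:dynamic}

\subsection{Headroom and Ownership}

We begin with a bound that needs no assumption on $\varepsilon$. Its share condition follows from the standing admissibility assumption of \citet{zw2026}.

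\begin{theorem}[Headroom bound for pure equilibria]\label{thm:pure}
Fix any rule and any market. Consider a pure equilibrium with $S>0$ in which every share is at most $2/3$, and put $\nu=\lr/S$. Then every validator satisfies
\[
\sqrt{x_i}\le\sqrt{x_i^*+4\nu}+\sqrt{h_{-i}+\nu}.
\]
\end{theorem}

At Ethereum's scale, $\nu$ is of order $10^{-6}$. By \eqref{eq:ratio}, $h_{-i}\le(\rho-1)(1-x_i)$, so the rule limits how far restructuring can raise a static share. Pure equilibria need not exist, however. The next theorem covers all correlated equilibria and assumes nothing about their shares.

\begin{theorem}[Headroom bound for correlated equilibria]\label{thm:ce}
There is an absolute constant $K$ such that, for every rule, every market with $\varepsilon\le1/100$, every correlated equilibrium and every $k\ge1$,
\[
\E\bigl[x_{(1)}\,(x_{(1)}-h_{(k)})_+\bigr]\le Kk\sqrt\varepsilon .
\]
In particular, if $\rho>1$, then
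\[
\E\,x_{(1)}\le1-\frac1\rho+\frac{K\sqrt\varepsilon}{\rho-1}.
\]
\end{theorem}

The proof lets each validator deviate to its static stake or to a fraction $\sqrt\varepsilon$ of its floor, whichever is larger. Up to $O(\varepsilon)$, the sum of the gains dominates two nonnegative terms. One measures the distance of total stake from the benchmark. The other is the reward from withdrawing stake that rivals cannot replace. In equilibrium both must be small. Appendix~\ref{app:upper} proves the two theorems.

\subsection{The Participation--Ownership Frontier}

Under a standard rule, the visible identity count bounds total headroom. Define
\[
\mathcal P_k=\Bigl\{(d,\theta_1,\dots,\theta_k):\ \theta_1\ge\dots\ge\theta_k\ge0,\ \ d\le1,\ \ \theta_1+(\rho-1)\sum_{i=1}^k\theta_i\le\rho d-1\Bigr\}.
\]

\begin{theorem}[Exact frontier]\label{thm:frontier}
Fix a standard rule and $k\ge1$.
\begin{enumerate}
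\item[(i)] Along every dispersed sequence, and for every choice of correlated equilibria, the distance from $(d,x_{(1)},\dots,x_{(k)})$ to $\mathcal P_k$ tends to zero in probability.
\item[(ii)] Every point of $\mathcal P_k$ is the limit of $(d,x_{(1)},\dots,x_{(k)})$ at pure equilibria of some dispersed sequence with quadratic costs.
\end{enumerate}
\end{theorem}

For $k=1$ the constraint reads
\begin{equation}\label{eq:certificate}
x_{(1)}\le\frac{\lr\Dop}{S}-\frac{\lr}{\bar r}.
\end{equation}
The right side is observable, so the two coordinates of Zhang and Wang do carry information about ownership. At a given total stake, however, it is a \emph{low} identity count that certifies dispersed ownership. The most concentrated outcomes require the highest possible count.

Part (ii) leaves open whether a designer could avoid concentration by selecting a different equilibrium. In general it cannot.

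\begin{theorem}[Concentration in every equilibrium]\label{thm:all}
Fix a rule with $\rho>1$ and shares $\theta_1\ge\dots\ge\theta_k>0$ with $\sum_i\theta_i\le1-1/\rho$. There is a dispersed sequence with quadratic costs along which, for every choice of correlated equilibria, $(x_{(1)},\dots,x_{(k)})\to(\theta_1,\dots,\theta_k)$ in probability.
\end{theorem}

In these markets, a few validators with large budgets have a vanishing cost advantage over many small ones. The small validators are of two types. The stakes they prefer differ by less than the spacing of the available floors, so the two types cannot both sit at their floors. Some of them are therefore able to retreat, and a large validator gains by raising its commitment. Appendix~\ref{app:lower} gives the construction.

\subsection{Existence of Pure Equilibria}

The incentive to expand conflicts with the headroom bound when a budget exceeds what rivals can replace.

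\begin{theorem}[Existence dichotomy]\label{thm:exist}
Fix a rule.
\begin{enumerate}
\item[(i)] If $\rho=1$, every market with $\varepsilon\le1/100$ has a pure equilibrium.
\item[(ii)] If $\rho>1$, then for every $\beta\in(0,1)$ there is a dispersed sequence of markets with quadratic costs and $\max_iB_i\le\beta S^*$, none of which has a pure equilibrium.
\end{enumerate}
\end{theorem}

Thus the mixed existence theorem of Zhang and Wang cannot be strengthened to pure existence under any finite cap above the threshold.

\subsection{Protocol Design}

A designer who does not know costs or budgets can evaluate a rule by its worst-case concentration,
\[
W_k=\lim_{e\downarrow0}\ \sup\bigl\{\E X_k:\ \text{correlated equilibria of markets with }\varepsilon\le e\bigr\}.
\]

\begin{corollary}[Worst-case concentration]\label{cor:design}
For every balance rule and every $k\ge1$,
\[
W_k=\frac{k(\rho-1)}{1+k(\rho-1)}.
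\]
In particular, $W_k\le1/3$ if and only if $\rho\le1+1/(2k)$.
\end{corollary}

\section{Illustrative Designs}\label{sec:designs}

Table~\ref{tab:designs} evaluates Corollary~\ref{cor:design} with a 32 ETH threshold. By Theorem~\ref{thm:all}, the column $W_1$ is unchanged if the designer may select the equilibrium in each market. Under a standard rule with a cap above 96 ETH, there are dispersed sequences along which every equilibrium gives one owner more than two thirds of the stake, with probability tending to one.

\begin{table}[htbp]
\centering
\caption{Limiting worst-case shares of the largest owner and of the ten largest owners.}\label{tab:designs}
\begin{tabular}{lccc}
\toprule
Identity classes (ETH) & $\rho$ & $W_1$ & $W_{10}$\\
\midrule
$[32,32]$, before Pectra & $1$ & $0$ & $0$\\
$[32,48]$ & $3/2$ & $1/3$ & $5/6$\\
$[32,96]$ & $3$ & $2/3$ & $20/21$\\
$[32,2048]$, Pectra & $64$ & $63/64$ & $630/631$\\
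$[32\cdot2^\tau,\,33\cdot2^\tau]$ for $\tau=0,\dots,6$ & $33/32$ & $1/33$ & $5/21$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Consolidation.}
A purpose of the higher cap is to reduce the number of identities. Under the rule in the last row, any multiple $Q$ of 32 ETH fits into at most $\lfloor Q/2048\rfloor+6$ identities, by binary expansion. This is at most six more than under Pectra, while $W_1$ falls from $63/64$ to $1/33$.

\paragraph{Further examples.}
Under a standard rule with a 34 ETH cap and $\nu\le10^{-5}$, a validator with static share 10\% holds less than 28\% in every equilibrium covered by Theorem~\ref{thm:pure}. Under Pectra, \eqref{eq:certificate} excludes a one-third owner in the dispersed limit once the average identity balance is at least 92 ETH.

\section{Discussion}\label{sec:discussion}

In the restructuring game, the cap-to-threshold ratio determines how much concentration identity commitments can create in a dispersed market. The absolute size of the cap does not enter, so consolidation and this ownership guarantee are compatible goals.

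The results rely on the timing of the model: identities and their classes stay fixed while balances adjust. They are most relevant where changing identities is slower than changing balances. They concern validators that maximize staking profit unilaterally, and do not constrain a coalition or an attacker willing to lose money. The constructions are worst cases and are not estimates of Ethereum's present ownership. The frontier is a limit statement, and we have not optimized $K$. Identity fees, other issuance curves and private information remain to be studied.

\appendix

\section{Proofs in Section~\ref{sec:static}}\label{app:static}

\subsection{Proof of Lemma~\ref{lem:reset}}
\begin{proof}
The function $M(z,q)-C_j'(q)$ is continuous and strictly decreasing in $q$. Hence $\phi_j$ is well defined and continuous. If $q=\phi_j(z)<q'=\phi_j(z')$, then \eqref{eq:kkt} gives
\begin{equation}\label{eq:chain}
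M(z',q')\ge C_j'(q')\ge C_j'(q)\ge M(z,q).
\end{equation}

(i) Let $j$ be active and $z<z'$, and suppose $q'/z'\ge q/z$. Then $q'>q$, so \eqref{eq:chain} holds and $M(z',q')>0$. It follows that $M(z',q')<p(z)(1-q'/(2z'))\le M(z,q)$, a contradiction. The sum of the shares therefore decreases strictly from $\infty$ to $0$, and equals one exactly once. Payoffs are strictly concave in own stake, so the conditions \eqref{eq:kkt} at $z=S$ characterize equilibrium.

(ii) By \eqref{eq:chain}, $M(z',q)>C_j'(q)\ge M(z,q)$. The function $M(\cdot,q)$ increases up to $3q/2$ and decreases afterwards. Hence $z<3q/2$, and $C_j'(q)<M(3q/2,q)=\frac23p(3q/2)<\frac23p(z)$.

(iii) In the new reset, $i$ best responds to $R_i'$, and $y$ is available.
\end{proof}

\subsection{The Static Equilibrium}
Static payoffs are continuous and concave in own stake on compact intervals, so an equilibrium exists \citep{rosen1965}. Its total is positive, because the marginal reward at the zero profile is infinite. Suppose two distinct equilibria have totals $z\le z'$. Shares sum to one in both, so some validator has stakes $q<q'$ with $q/z\le q'/z'$. This gives $M(z',q')<M(z,q)$. But \eqref{eq:chain} holds with the left derivative of $\widehat C_j$ at $q'$ and its right derivative at $q$, a contradiction.

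\subsection{Proof of Lemma~\ref{lem:bench}}
\begin{proof}
(i) Gaps have length at most $\lr$, so $q_i^+\le q_i^*+\lr\le\varepsilon$. Since $M(1,q_i^*)=\mu_i$, the first-order condition says that $q_i^*$ minimizes the convex function $\widehat C_i(q)-\mu_iq$. If $q_i^*$ lies in a gap, this function is affine on $[q_i^-,q_i^+]$ and hence constant there. So both $q_i^-$ and $q_i^+$ are minimizers, which gives the monotonicity. For feasible $q>q_i^*$ we have $g_i(q)\ge g_i(q_i^-)$, and convexity gives $g_i'(q)\ge0$.

(ii) Suppose $Q_j>\max\{a_j,\varepsilon\}$. Then $M(S,Q_j)\ge C_j'(Q_j)\ge1-\varepsilon/2$. With $t=\sqrt S$, this reads
\[
Q_j\le2t^2(1-t)+\varepsilon t^3 .
\]
For $t\le1$ the right side is at most $1-t^2+\varepsilon$, since $2t^2\le1+t$. For $t\ge1$ it is decreasing in $t$, and so at most $\varepsilon$.

(iii) Put $z=\max\{S,1/2\}$. We may assume $S'>z$. If a rival had $\phi_j(S')>\phi_j(z)$, Lemma~\ref{lem:reset}(ii) would give $\phi_j(z)>1/3$ and $C_j'(\phi_j(z))<\frac23\sqrt2<0.95$. This contradicts (i). Hence $R_i'\le\sum_{j\ne i}\phi_j(z)\le z$, where the last step uses Lemma~\ref{lem:reset}(i) and $z\ge S$.
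\end{proof}

\section{Proofs of the Headroom Bounds}\label{app:upper}

Markets are normalized throughout this appendix.

\subsection{Proof of Theorem~\ref{thm:pure}}
\begin{proof}
\textbf{Step 1: $S\ge(1+\nu)^{-3}$.}
We may assume $S<1$. Both share vectors sum to one, so some $j$ has $q_j^*>0$ and $Q_j/S\le q_j^*$. In particular $Q_j<q_j^*$. Let $y$ be the smaller of $q_j^+$ and the first multiple of $\lr$ strictly above $Q_j$. Then $y$ is feasible and $Q_j<y\le Q_j+\lr$. Lemma~\ref{lem:bench}(i) gives
\[
C_j(y)-C_j(Q_j)\le\mu_j(y-Q_j),\qquad\text{and so}\qquad C_j'(Q_j)\le\mu_j .
\]

Let $j$ switch to an interval containing $y$. Suppose $S'<S$. Then the rivals' shares weakly rise, so $Q_j'/S'\le Q_j/S\le q_j^*$ and $Q_j'\le Q_j<y$. Thus $j$ is below its new ceiling, and
\[
\mu_j\ge C_j'(Q_j')\ge M(S',Q_j')\ge p(S')\mu_j>\mu_j ,
\]
which is impossible. Hence $S'\ge S$. All original shares are at most $2/3$, so Lemma~\ref{lem:reset}(ii) gives $R_j'\le R:=S-Q_j$.

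The deviation is unprofitable, and $q\mapsto q\,p(q+R)$ is concave. By Lemma~\ref{lem:reset}(iii),
\[
\mu_j\ge\frac{y\,p(y+R)-Q_j\,p(S)}{y-Q_j}\ge M(S+\lr,Q_j+\lr)\ge\frac{\mu_jS}{(S+\lr)^{3/2}} .
\]
Therefore $S\le(S+\lr)^{3/2}$, which is the claim.

\textbf{Step 2: a partial withdrawal.}
Write $x=x_i$, $h=h_{-i}$ and $s=q_i^*+4\nu$. We may assume $s<x$, so $\nu<1/6$. We may also assume $x\ge\sqrt{xs}+\nu$, since otherwise $(\sqrt x-\sqrt s)^2\le x-\sqrt{xs}<\nu$.

Choose a multiple $y=\xi S$ of $\lr$ with $\sqrt{xs}\le\xi\le\sqrt{xs}+\nu$. Then $y\le Q_i$, so $y$ is feasible. By Step~1,
\[
y\ge sS\ge q_i^*\,\frac{1+4\nu}{(1+\nu)^3}\ge q_i^*,\qquad
\mu_i\sqrt S\ge\Bigl(1-\frac{q_i^*}2\Bigr)\Bigl(1-\frac{3\nu}2\Bigr)\ge1-\frac s2 .
\]
Lemma~\ref{lem:bench}(i) now gives $C_i(Q_i)-C_i(y)\ge\mu_i(Q_i-y)$.

If $i$ switches to an interval containing $y$, the rivals' ceilings give $R_i'\le(1-x+h)S$. Divide the gain by $\sqrt S$ and use $v^{-1/2}\ge1+(1-v)/2$. We obtain
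\[
0\ge\frac{\xi}{\sqrt{1-x+h+\xi}}-x+\Bigl(1-\frac s2\Bigr)(x-\xi)\ge\frac{\xi(x-h-\xi)-s(x-\xi)}2 .
\]
Hence $x+s-h\le\xi+xs/\xi\le2\sqrt{xs}+\nu$. That is, $(\sqrt x-\sqrt s)^2\le h+\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}
\begin{proof}
Put $\lambda=\sqrt\varepsilon\le1/10$. At a realized profile, write $t=\sqrt S$, $u=t-1$ and $z=\max\{S,1/2\}$.

\textbf{Step 1: the deviations.}
Draw $\zeta_i\in\{q_i^-,q_i^+\}$ with mean $q_i^*$, independently of the profile. Validator $i$ switches to an interval containing the feasible stake
\[
y_i=\max\bigl\{\zeta_i,\ \lr\lfloor\lambda a_i/\lr\rfloor\bigr\}.
\]
This choice depends only on $\zeta_i$ and on $i$'s own action, so its expected gain is nonpositive.

Either $y_i=\zeta_i$ minimizes $g_i$ on $\mathcal F_i$, or $q_i^-\le y_i\le Q_i$. In both cases $g_i(y_i)\le g_i(Q_i)$, so
\[
C_i(Q_i)-C_i(y_i)\ge\mu_i(Q_i-y_i)\ge Q_i-y_i-\varepsilon Q_i/2 .
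\]
By Lemma~\ref{lem:bench}(iii),
\[
J_i:=y_i\bigl[p(y_i+R_i')-p(y_i+z)\bigr]\ge0,
\]
where $J_i=0$ if $y_i=0$. By convexity, $p(y_i+z)\ge p(z)-y_i/(2z^{3/2})$. Lemma~\ref{lem:reset}(iii) shows that $i$ gains at least
\[
J_i+y_i\bigl(p(z)-1\bigr)-\frac{y_i^2}{2z^{3/2}}-Q_i\bigl(p(S)-1\bigr)-\frac\varepsilon2Q_i .
\]

\textbf{Step 2: summing the gains.}
Fix the profile and average over the $\zeta_i$. Put $Y=\sum_i\E_\zeta y_i$ and $J=\sum_i\E_\zeta J_i$. Since $\sum_i\E\zeta_i=1$, $\zeta_i\le\varepsilon$ and $\sum_ia_i\le S$, we have
\[
1\le Y\le1+\lambda S,\qquad\sum_i\E_\zeta y_i^2\le\varepsilon+\varepsilon S^2 .
\]
The sum of the gains is therefore at least
\[
J+\Pi-\varepsilon\Bigl(\sqrt2+\frac t2+\frac{t^2}2\Bigr)\ge J+\Pi-\varepsilon(3+2u^2),
\qquad\Pi:=Y\bigl(p(z)-1\bigr)-(t-t^2).
\]
If $S\ge1/2$, then $\Pi=(1-S)(p(S)-1)+(Y-1)(p(S)-1)$. Thus
\[
\Pi\ge u^2\Bigl(1+\frac1t\Bigr)-\lambda tu_+\ge u^2-\lambda u^2-\lambda|u|\ge0.4u^2-\frac\varepsilon2 .
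\]
If $S<1/2$, then $\Pi\ge\sqrt2-1-1/4\ge0.16u^2$. In both cases the sum of the gains is at least $J+u^2/8-4\varepsilon$. Taking expectations gives
\begin{equation}\label{eq:master}
\E u^2\le32\varepsilon,\qquad\E J\le4\varepsilon .
\end{equation}

\textbf{Step 3: stake that rivals cannot replace.}
Fix a profile with $1/2\le S\le2$ and any values of the $\zeta_j$. Let $i$ be the largest validator and $T$ the set of the $k$ largest. Put
\[
\omega=|1-S|+\varepsilon,\qquad\Gamma=Q_i-\sum_{j\notin T}(b_j-Q_j)=S\,(x_{(1)}-h_{(k)}).
\]
Consider the deviation of $i$, and write $D=S-R_i'$. Lemma~\ref{lem:bench}(iii) gives $D\ge0$. Also $1-S'\le1-R_i'=1-S+D$. By Lemma~\ref{lem:bench}(ii), each $j\in T\setminus\{i\}$ has $Q_j'\le Q_j+\omega+D$. Each $j\notin T$ has $Q_j'\le b_j$. Summing,
\[
S-D\le S-\Gamma+(k-1)(\omega+D),\qquad\text{so}\qquad D\ge(\Gamma_+/k-\omega)_+ .
\]

Lemma~\ref{lem:bench}(ii) also gives $a_i\ge Q_i-\omega$. Since $\lr\le\lambda^2$, it follows that $y_i\ge\lambda(Q_i-\omega-\lambda)_+$. Moreover $y_i+S\le4$, and $|p'|\ge1/16$ on $(0,4]$. Using $\Gamma_+\le Q_i\le2$, we get
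\[
J_i\ge\frac\lambda{16}(Q_i-\omega-\lambda)_+\Bigl(\frac{\Gamma_+}k-\omega\Bigr)_+\ge\frac\lambda{16}\Bigl(\frac{Q_i\Gamma_+}k-4\omega-2\lambda\Bigr).
\]
The right side does not depend on $\zeta$, so it is also a lower bound for $J$. Therefore
\[
x_{(1)}(x_{(1)}-h_{(k)})_+=\frac{Q_i\Gamma_+}{S^2}\le4k\Bigl(\frac{16J}\lambda+4\omega+2\lambda\Bigr).
\]

On the event $1/2\le S\le2$ we have $\omega\le3|u|+\varepsilon$. By \eqref{eq:master}, this event contributes $O(k\lambda)$ to the expectation, with an absolute constant. Its complement forces $|u|\ge1/4$ and so has probability at most $512\varepsilon$. There the left side is at most one. This proves the first inequality.

For the second, \eqref{eq:ratio} gives $x_{(1)}-h_{(1)}\ge\rho\,(x_{(1)}-1+1/\rho)$. When the right side is positive, $\rho x_{(1)}\ge\rho-1$. Hence $x_{(1)}(x_{(1)}-h_{(1)})_+\ge(\rho-1)(x_{(1)}-1+1/\rho)_+$.
\end{proof}

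\section{Markets That Attain the Bounds}\label{app:lower}

\subsection{The Construction}

Fix a rule with $\rho>1$. Fix numbers $\theta_1\ge\dots\ge\theta_k>0$ and $0<A<f$ such that
\[
m:=f+\sum_{i=1}^k\theta_i\le1 .
\]

\paragraph{Units.}
Take a class with ratio $\rho$ and an integer $L\ge1/(\rho-1)$. Choose the unit of stake so that $L$ identities of this class have floor $A$. For $L'\ge L$ we have $\rho L'\ge L'+1$. Hence every stake between $A$ and a validator's budget is feasible.

A validator with budget $2$ can choose the interval $[A,U]$, where $U=\min\{\rho A,2\}$. Let $\Lambda$ be the finite set of all floors and ceilings available to it, including $0$. Choose $\sigma>0$ such that:
\begin{itemize}
\item distinct points of $\Lambda$ are at least $4\sigma$ apart, and $f\pm\sigma\notin\Lambda$;
\item $3\sigma$ is less than every positive number among $f-A$, $\rho A-f-\theta_1$ and $\rho A-m$.
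\end{itemize}
In particular $m+3\sigma<2$.

\paragraph{Validators.}
For a large even integer $n$, put
\[
\eta=n^{-1/4},\qquad\kappa=n^{-1/2},\qquad p(z)=\sqrt{n/z}.
\]
Implied constants below may depend on the fixed parameters. They do not depend on $n$, the profile or the equilibrium. The market has three groups.
\begin{itemize}
\item There are $k$ \emph{large} validators, with budgets $B_i=\lr\lfloor\theta_in/\lr\rfloor$ and cost $(1-\eta)q$.
\item There are $\lfloor(1-m)n/\lr\rfloor$ \emph{passive} validators, with budget $\lr$ and cost $q/2$. Their total budget is $N=(1-m)n-O(1)$.
\item There are $n$ \emph{small} validators with budget $2$. Half have $\sigma_j=\sigma$ and half have $\sigma_j=-\sigma$. With $\bar q=1-N/n-2k\eta$ and $q_j^*=\bar q+\sigma_j$, their marginal costs are
\[
C_j'(q)=1-\frac{q_j^*}{2n}+\kappa(q-q_j^*).
\]
\end{itemize}
For large $n$, all costs are quadratic, $f<\bar q<m$, and small validators have $|C_j'-1|\le2\kappa$ on $[0,2]$. Budgets sum to less than $3n$, so $p(S)>1/2$ at every profile. Activity is thus strictly dominant for passive validators, and we consider only profiles at which they are all active.

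Let passive validators stake $\lr$, large ones $2\eta n$, and small ones $q_j^*$. These stakes are feasible, sum to $n$, and satisfy the Cournot optimality conditions. They are therefore the static equilibrium, and
\[
S^*=n,\qquad\varepsilon=2\eta+\lr/n\to0 .
\]
In the present units, Lemma~\ref{lem:bench} gives
\begin{equation}\label{eq:scaled}
Q_i\le a_i+(n-S)_++\varepsilon n,\qquad R_i'\le\max\{S,n/2\}.
\end{equation}
At a reset, let $\bar Q$ be the average stake of the small validators, and put $w=\bar q+(p(S)-1)/\kappa$. Set $w=\infty$ if $S=0$. For $S>0$,
\begin{equation}\label{eq:margin}
p(S)-C_j'(q)=\kappa(w+\sigma_j-q)+O(1/n).
\end{equation}

\subsection{A Pure Equilibrium}

\begin{proposition}\label{prop:pure}
Suppose $\rho A>f+\theta_1$. For large $n$, it is a pure equilibrium for each large validator to choose the floor $B_i$, each small validator to choose $[A,U]$, and each passive validator to be active. In this equilibrium $S/n\to1$.
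\end{proposition}

\begin{proof}
\textbf{Step 1: the small validators are interior.}
Consider the stated profile, or one at which a single large validator $i$ has deviated and stakes $B_i-\Delta$. Here $0\le\Delta\le\theta_1n$, and $\Delta=0$ at the stated profile. We have $S\ge An$ and
\[
S=(1-f)n-\Delta+n\bar Q-O(1).
\]
If $p(S)>1+3\kappa$, every small validator stakes $U>f+\theta_1+3\sigma$. Then $S>n$, a contradiction. If $p(S)<1-2\kappa$, every small validator stakes $A<f$. Then $S<n$, again a contradiction. Hence
\[
p(S)=1+O(\kappa),\qquad S=n+O(\kappa n),\qquad\bar Q=f+\Delta/n+o(1).
\]

Since $M(S,q)=p(S)+O(1/n)$ on $[0,2]$, equations \eqref{eq:kkt} and \eqref{eq:margin} show that $Q_j$ is within $O(1/(\kappa n))=o(1)$ of the projection of $w+\sigma_j$ onto $[A,U]$. All small stakes are therefore within $2\sigma+o(1)$ of $\bar Q$. By the choice of $\sigma$, they are interior to $[A,U]$. It follows that $Q_j=\bar Q+\sigma_j+o(1)$.

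\textbf{Step 2: deviations by a large validator.}
Average the interior first-order conditions of the small validators. This shows that $M(S,\bar Q)-\kappa\bar Q$ has the same value before and after the deviation. On the segment between the two points, its partial derivatives in $S$ and $\bar Q$ are $-(1+o(1))/(2n)$ and $-(1+o(1))\kappa$. By the mean value theorem,
\[
S-S'=(2+o(1))\,\kappa n(\bar Q'-\bar Q).
\]
Also $n(\bar Q'-\bar Q)=\Delta-(S-S')$. Together these give $0\le S-S'\le3\kappa\Delta$, so $p(S')-p(S)=O(\kappa\Delta/n)$. The deviator's gain is
\[
(B_i-\Delta)\bigl(p(S')-p(S)\bigr)-\Delta\bigl(p(S)-1+\eta\bigr)=\Delta\bigl(O(\kappa)-\eta\bigr)\le0 .
\]

\textbf{Step 3: deviations by a small validator.}
At the stated profile, $Q_j=f+\sigma_j+o(1)$, and $j$ has zero marginal payoff. If its new interval contains $Q_j$, the reset is unchanged. Otherwise $|Q_j'-Q_j|\ge\operatorname{dist}(Q_j,\Lambda)$, which is bounded away from zero.

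Large and passive stakes are fixed. By Lemma~\ref{lem:reset}(ii), the other small stakes move weakly against the total. Hence $|S'-S|\le2$, and the unit reward changes by $O(1/n)$. Since $p(S)-C_j'(Q_j)=O(1/n)$, the gain is $-\frac\kappa2(Q_j'-Q_j)^2+O(1/n)$. This is negative for large $n$.
\end{proof}

\subsection{All Equilibria}

\begin{proposition}\label{prop:all}
Take a correlated equilibrium for each of infinitely many $n$. Suppose that $\rho A>m$, or that all these equilibria are pure. Then $S/n\to1$, and $Q_i/n\to\theta_i$ for every large validator. The convergence is in probability and is uniform over the choice of equilibria.
\end{proposition}

\begin{proof}
\textbf{Step 1: small validators are close to their preferred stakes.}
At a realized profile, let $\hat w$ be the projection of $w$ onto $[f-\sigma,m+\sigma]$, and put $y_j=\hat w+\sigma_j\in[A,2]$. Each small validator has a single action whose interval contains $y_j$ at every profile in the support. If $\rho A>m$, the interval $[A,U]$ works. In a pure equilibrium, $y_j$ is one feasible number. Let $G$ be the sum, over small validators, of the gains from unilaterally switching to these actions. We claim that
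\begin{equation}\label{eq:track}
G\ge\frac\kappa2\sum_j(Q_j-y_j)^2-O(1).
\end{equation}

Suppose first that $S\ge n/2$. Then $R_j'\le S$ by \eqref{eq:scaled}, so $j$ obtains at least $y_jp(S)-C_j(y_j)-O(1/n)$. Integrating \eqref{eq:margin} from $Q_j$ to $y_j$, its gain is at least
\[
\frac\kappa2(Q_j-y_j)^2+\kappa(Q_j-y_j)(\hat w-w)-O(1/n).
\]
The middle terms sum to $\kappa n(\bar Q-\hat w)(\hat w-w)$. If $w>\hat w$, then $p(S)>1$ and $S<n$, so $\bar Q<1-N/n\le m+\sigma=\hat w$. If $w<\hat w$, then $p(S)<1$ and $S>n$, so $\bar Q>f>\hat w$. The sum is therefore nonnegative, and \eqref{eq:track} follows.

Suppose instead that $S<n/2$. Then $\hat w=m+\sigma$ and $R_j'\le n/2$. Also
\[
n\bar Q\le S-N\le(1-N/n)S\le(m+\sigma)S,\qquad\sqrt{nS}-S\le n/4 .
\]
Marginal costs are $1+o(1)$, so
\[
G\ge(m+\sigma)n\Bigl(\sqrt2-1-\frac14\Bigr)-o(n)\ge2\kappa n .
\]
This implies \eqref{eq:track}, because $|Q_j-y_j|\le2$.

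Since $\E G\le0$, we conclude that $\E\sum_j(Q_j-y_j)^2=O(1/\kappa)$.

\textbf{Step 2: many small validators can retreat.}
Call a small validator \emph{loose} if its stake is at distance at least $\sigma/2$ from $\Lambda$. Call a profile \emph{good} if at least $n/4$ small validators are loose.

Form $n/2$ pairs of opposite types. The targets $y_j$ in a pair differ by $2\sigma$. Suppose both members have $|Q_j-y_j|<\sigma/2$ and neither is loose. Then two points of $\Lambda$ differ by an amount in $(0,4\sigma)$, which is impossible. So each pair without a loose member contributes at least $\sigma^2/4$ to $\sum_j(Q_j-y_j)^2$. A profile that is not good has at least $n/4$ such pairs. By Markov's inequality,
\[
\Pr(\text{not good})=O(1/(\kappa n))=O(n^{-1/2}).
\]

At a good profile, $S\ge\sigma n/8$, and a loose validator has $M(S,Q_j)=C_j'(Q_j)$. Consequently
\begin{equation}\label{eq:good}
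1-2\kappa\le p(S)\le1+3\kappa,\qquad S=n+O(\kappa n).
\end{equation}

\textbf{Step 3: large validators expand.}
Fix $0<\delta<\sigma/16$ and a large validator $i$. Whenever its floor satisfies $a_i\le B_i-\delta n$, let it switch to the floor $y=\lr\lceil(a_i+\delta n)/\lr\rceil\le B_i$. Otherwise let it keep its action.

When it switches at a good profile, we claim that $p(S')\ge1-2\kappa$. If not, then $S'>\max\{S,n\}$, and every small validator moves to its floor. The small validators thereby release at least $\sigma n/8$. By \eqref{eq:scaled}, the large validators add at most $\delta n+\lr+k\varepsilon n<\sigma n/8$. This gives $S'<S$, a contradiction.

The new payoff is thus at least $y(\eta-2\kappa)$. By \eqref{eq:scaled} and \eqref{eq:good}, the old payoff is at most $(a_i+O(\eta n))(\eta+3\kappa)$. For large $n$, the gain is at least $\delta\eta n/2$. At a profile that is not good, the loss is $O(n)$. The expected gain is nonpositive, so
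\[
\Pr(a_i\le B_i-\delta n)=O\bigl(n^{-1/2}/(\delta\eta)\bigr)=O\bigl(n^{-1/4}/\delta\bigr).
\]
Since $a_i\le Q_i\le B_i$ and $\delta$ is arbitrarily small, $Q_i/n\to\theta_i$. Equation \eqref{eq:good} gives $S/n\to1$.
\end{proof}

\section{Remaining Proofs in Section~\ref{sec:dynamic}}

Since $(x_{(1)}-h_{(k)})_+\le x_{(1)}$, Theorem~\ref{thm:ce} implies
\begin{equation}\label{eq:square}
\E\,(x_{(1)}-h_{(k)})_+^2\le Kk\sqrt\varepsilon\qquad\text{whenever }\varepsilon\le1/100 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:frontier}}
\begin{proof}
(i) Normalize the markets. By \eqref{eq:master}, $S\to1$ in probability, and so $\omega=|1-S|+\varepsilon\to0$ in probability. Under a standard rule, $\sum_ja_j=dS$. Lemma~\ref{lem:bench}(ii) gives $a_j\ge Q_j-\omega$. The ceilings outside the $k$ largest validators therefore sum to at most $\rho(dS-X_kS+k\omega)$. For $S>0$, it follows that
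\[
x_{(1)}+(\rho-1)X_k-(\rho d-1)\le(x_{(1)}-h_{(k)})_++\rho k\omega/S .
\]
By \eqref{eq:square}, the right side tends to zero in probability. The other constraints of $\mathcal P_k$ always hold, and the vector $(d,x_{(1)},\dots,x_{(k)})$ lies in a compact cube. Its distance from $\mathcal P_k$ therefore tends to zero in probability.

(ii) If $\rho=1$, then $\mathcal P_k=\{(1,0,\dots,0)\}$. Take $n$ validators with budget $\lr$ and cost $q/2$, and let $\alpha=\sqrt{n\lr}$. All of them stake $\lr$, both in the static equilibrium and in a pure equilibrium.

Now let $\rho>1$. Take $(d,\theta)\in\mathcal P_k$ with $d<1$, $\theta_k>0$, and strict inequality in the last constraint. Put $X=\sum_i\theta_i$, $f=1-X$ and $A=d-X$. Then $A<f$, and the last constraint reads $\rho A>f+\theta_1$. It also gives $X<1$, so $f>0$ and $A>0$. Apply Proposition~\ref{prop:pure} with $m=1$. The large validators' shares tend to $\theta_i$. The floors sum to $\sum_iB_i+An$, so the identity density tends to $X+A=d$.

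Points of this kind exist, and they are dense in $\mathcal P_k$ by convexity. A diagonal sequence reaches the remaining points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Suppose $\sum_i\theta_i<1-1/\rho$. Put $f=1-\sum_i\theta_i$ and choose $A\in(1/\rho,f)$. Then $\rho A>m=1$, and Proposition~\ref{prop:all} applies. Its convergence is uniform over equilibria, so a diagonal sequence gives the case $\sum_i\theta_i=1-1/\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}
\begin{proof}
(i) We use the finite case of the theorem of \citet{kukushkin1994}. Given finitely many nonempty finite sets $F_i\subset\mathbb R$ and nonincreasing maps $\psi_i:\mathbb R\to F_i$, there is a profile with $Q_i=\psi_i(\sum_{j\ne i}Q_j)$ for all $i$.

If $\rho=1$, each action fixes a stake in the finite set $\mathcal F_i$. Normalize the market. The payoff from $q$ against a rival total $R$ is
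\[
\bigl[q\,p(q+R)-\mu_iq\bigr]-g_i(q).
\]
Let $R\ge1/2$. For $q\ge1/3$, we have $M(q+R,q)\le M(5/6,1/3)<0.9<\mu_i$. On this range the bracket strictly decreases, and $g_i$ is nondecreasing on $\mathcal F_i$. Any feasible $q>1/3+\lr$ is therefore worse than a multiple of $\lr$ in $[1/3,1/3+\lr]$. Hence all best replies are at most $1/3+\lr$.

For $q\le1/3+\lr$ and $R\ge1/2$, the marginal reward $M(q+R,q)$ strictly decreases in $R$. So best replies are nonincreasing on $R\ge1/2$. Let $\psi_i(R)$ be the smallest best reply to $\max\{R,1/2\}$, and take a fixed point.

Suppose some validator faces a rival total below $1/2$. Then $S<5/6+\lr<0.85$, so every $j$ is replying to some $R\in[1/2,0.85]$. For such $R$ and $q\le\varepsilon$, we have $M(q+R,q)>1\ge\mu_j$. By Lemma~\ref{lem:bench}(i), $j$'s payoff strictly increases on $\mathcal F_j$ up to $q_j^+$. Hence $Q_j\ge q_j^+$ for all $j$, and $S\ge1$, a contradiction. The fixed point is therefore a pure equilibrium.

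(ii) Use the construction of Appendix~\ref{app:lower} with $k=1$, $f=\beta/(2\rho)$, $\theta_1=\beta-f$ and $A=f/2$. For large $n$, every budget is at most $\beta n=\beta S^*$. Suppose that pure equilibria exist for infinitely many $n$. By Proposition~\ref{prop:all}, $x_{(1)}\to\theta_1$, and the total share of the small validators tends to $f$. Passive validators have no headroom, so $h_{(1)}\le(\rho-1)f+o(1)$. Therefore
\[
x_{(1)}-h_{(1)}\ge\beta-\rho f-o(1)=\beta/2-o(1).
\]
This contradicts \eqref{eq:square}. So no pure equilibrium exists for any sufficiently large $n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:design}}
\begin{proof}
By \eqref{eq:ratio}, $h_{(k)}\le(\rho-1)(1-X_k)$. Hence
\[
X_k\le kx_{(1)}\le k(\rho-1)(1-X_k)+k\,(x_{(1)}-h_{(k)})_+ .
\]
Taking expectations and using \eqref{eq:square} gives the upper bound. This also settles the case $\rho=1$.

For $\rho>1$, take $0<\theta<(\rho-1)/(1+k(\rho-1))$. Put $\theta_i=\theta$ for all $i\le k$, and $f=1-k\theta$. Then $f+\theta<\rho f$, so we can choose $A<f$ with $\rho A>f+\theta$. Proposition~\ref{prop:pure} gives $W_k\ge k\theta$. Letting $\theta$ increase to its upper limit completes the proof.
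\end{proof}

\end{document}
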